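\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Variance at infinity and escaping clusters\\ in port-Hamiltonian particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daun, Happ, Jacob and Totzeck proved that mean-field systems with uniformly positive alignment and bounded attractive forces approach their equilibria in the Wasserstein spaces $\PP_p$, $p<2$. They conjectured that second moments remain bounded for radial potentials which attract only at long range. We show that in every dimension $d\ge2$ the range $p<2$ is sharp and the conjecture fails already for finitely many particles. For constant alignment, we construct a smooth, strictly attractive, non-radial potential and a compactly supported atomic initial measure whose solution converges weakly to a Dirac measure, although its variance stays close to one forever. For every smooth, positive, bounded alignment function that is strictly monotone at large distances, we construct an arbitrarily small smooth radial potential with long-range attraction for which $14$ particles have an unbounded trajectory: thirteen of them form a linkage that swims away from the last one. The first effect is impossible for radial attraction with constant alignment. The second is impossible for uniformly positive alignment if $d=1$ or if the alignment is constant at large distances.
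\end{abstract}

{\footnotesize
\noindent\textbf{AMS classification:} 34D05, 35B40, 82C22, 93A16.

\noindent\textbf{Keywords:} Port-Hamiltonian systems, Cucker--Smale model, mean-field limit, loss of compactness, flexible frameworks}

\section{Introduction}

This article identifies two limits of the stability theory for the port-Hamiltonian particle system
\begin{equation}\label{eq:ode}
\dot r_i=v_i-\bar v,\qquad
\dot v_i=\frac1N\sum_{j=1}^N\psi(|r_j-r_i|)(v_j-v_i)-\frac1N\sum_{j=1}^N\nabla\V(r_i-r_j)
\end{equation}
and its mean-field limit. The theory was proposed in \cite{JT} and corrected in \cite{DHJT}. We begin with the two statements of \cite{DHJT} that concern us. The notation, including the set $\LL$ of equilibria, is explained in Section~\ref{sec:model}.

\begin{assumption}\label{ass}
The potential $\V\in C^1(\R^d)$ is bounded below, and $\nabla\V$ is odd, bounded, uniformly continuous and locally Lipschitz. The alignment function $\psi$ is bounded and locally Lipschitz with $\inf\psi>0$.
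\end{assumption}

\begin{theorem}[attractive case of {\cite[Theorem 1.5]{DHJT}}]\label{thm:old}
Let Assumption~\ref{ass} hold and let $\nabla\V(x)\cdot x\ge0$ for all $x$. Then every mean-field solution with $f_0\in\PP_{c,0}$ has bounded second moments, and $\dist_{\PP_p}(f_t,\LL)\to0$ as $t\to\infty$ for all $p\in[1,2)$.
\end{theorem}

\begin{conjecture}[{\cite[Conjecture 1.6]{DHJT}}]\label{conj}
Let $\psi$ be as in Assumption~\ref{ass}. Let $\V(x)=U(|x|)$, where $U\in C^1$, $U'(0)=0$, $U'$ is bounded, $\nabla\V$ is locally Lipschitz, and $U'\ge0$ on some half-line $[r_0,\infty)$. Then $\sup_{t\ge0}\int|r|^2\,\dd f_t<\infty$ for every $f_0\in\PP_{c,0}$.
\end{conjecture}

Convergence in $\PP_2$ was originally asserted in \cite{JT}. The counterexample in \cite{DHJT} uses purely repulsive forces, so it leaves open whether Theorem~\ref{thm:old} extends to $p=2$. Our first result shows that it does not, even if the equilibrium is unique up to translation. Almost all of the variance can escape to infinity.

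\begin{theorem}[the exponent $p<2$ is sharp]\label{thm:A}
Let $d\ge2$, let $\psi$ be a positive constant and let $\delta\in(0,1)$. There exist an even, non-radial potential $\V\in C_b^\infty(\R^d)$ with $\nabla\V(x)\cdot x>0$ for all $x\ne0$, and $f_0\in\PP_{c,0}$ consisting of countably many atoms at rest, such that
\begin{equation}\label{eq:var}
1-\delta\le\int|r|^2\,\dd f_t\le1+\delta\qquad\text{for all }t\ge0 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $f_t\to\delta_{(0,0)}$ in $\PP_p$ for all $p\in[1,2)$, but $\dist_{\PP_2}(f_t,\LL)^2\ge1-\delta$ for all $t\ge0$.
\item[(ii)] For every $N$, the empirical measure $f^N_t$ of every solution of \eqref{eq:ode} satisfies
$\liminf_{t\to\infty}\mathcal W_2(f_t^N,f_t)^2\ge1-\delta$.
\end{enumerate}
\end{theorem}

The question whether the limits $N\to\infty$ and $t\to\infty$ can be interchanged is raised in \cite[Section 4]{JT}. By (ii), this fails in $\PP_2$ even for strictly attractive forces. The lack of radial symmetry is essential here.

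\begin{proposition}[radial attraction]\label{prop:A}
In Theorem~\ref{thm:old}, assume in addition that $\V$ is radial and $\psi$ is constant. Then $\dist_{\PP_2}(f_t,\LL)\to0$.
\end{proposition}

Our second result concerns the attractivity hypothesis. One might expect Conjecture~\ref{conj} to be safe for finitely many particles, since a widely spread configuration splits into clusters that attract each other. However, a cluster can propel itself through the alignment term by changing its shape, and a finite amount of energy suffices for infinitely many strokes.

\begin{theorem}[an escaping cluster]\label{thm:B}
Let $d\ge2$ and $N\ge14$. Let $\psi\in C^\infty(\R_{\ge0})$ be positive, bounded and strictly monotone on some half-line. For all $r_0,\delta>0$ and $m\in\N$ there exists $U\in C^\infty(\R_{\ge0})$ with
\[
U=0\text{ near }0,\qquad \|U\|_{C^m}\le\delta,\qquad U'>0\text{ on }(r_0,\infty),
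\]
such that \eqref{eq:ode} with $\V(x)=U(|x|)$ has a solution with $\sum_i|r_i(t)|^2\to\infty$ as $t\to\infty$. The same holds with $U'=0$ on $(r_0,\infty)$ in place of $U'>0$.
\end{theorem}

Taking $\psi(s)=1+(1+s^2)^{-1}$, for example, disproves Conjecture~\ref{conj}. The theorem also covers the Cucker--Smale weights $\psi(s)=(1+s^2)^{-\beta}$ with $0<\beta<1/2$, for which all trajectories are bounded when $\V=0$ \cite{CS}. Thus an arbitrarily small, smooth, compactly supported pair force can destroy the spatial part of unconditional flocking. Again there is a positive counterpart.

\begin{proposition}[bounded trajectories]\label{prop:B}
Let $\psi$ and $\V$ be as in Conjecture~\ref{conj}. If $d=1$, or if $\psi$ is constant on some half-line, then every solution of \eqref{eq:ode} is bounded.
\end{proposition}

Hence, for monotone real-analytic $\psi$ as in Assumption~\ref{ass}, Conjecture~\ref{conj} holds for all finite particle systems if and only if $d=1$ or $\psi$ is constant.

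We compare these statements with earlier work. Ha and Wang \cite{HW} prove decay of the variance for possibly non-convex potentials that are comparable to $|x|^2$, have a bounded Hessian and satisfy $\nabla\V\cdot x\ge c\V$. They show that their rate is optimal by means of countably many atoms with unbounded support. In \cite{HJT}, convergence of positions is enforced by feedback with a surjective control operator. For finitely many particles, the condition $sU'(s)\to\infty$ gives bounded trajectories \cite[Section 3]{DHJT}. For the first-order aggregation equation it confines all compactly supported solutions \cite{BCY}, see also \cite{CDFLS}. The attraction in Theorem~\ref{thm:B} is much weaker.

The proof of Theorem~\ref{thm:A} superposes ever smaller masses that act on ever longer time scales. Park and Pego \cite{PP} use a scheme of this type to produce oscillations in a different nonlocal gradient flow. Theorem~\ref{thm:B} combines three classical ideas: swimming as a holonomy \cite{Pu,SW}, Dixon's flexible bipartite frameworks \cite{Di,BR}, and smooth gradient systems with non-convergent bounded trajectories \cite[Chapter 9]{HJ}. In the last of these the energy can be chosen freely, whereas we must generate it from a single function of the pair distances. To our knowledge, Theorems~\ref{thm:A} and~\ref{thm:B} are new.

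Section~\ref{sec:model} fixes the notation. The mean-field results are proved in Section~\ref{sec:mf} and the particle results in Section~\ref{sec:part}. These two sections are independent.

\section{The model and notation}\label{sec:model}

In \eqref{eq:ode}, the positions $r_i\in\R^d$ are measured from the center of mass, and $\bar v=\frac1N\sum_jv_j$ is conserved. We write $\PP_p$ for the probability measures on $\R^d\times\R^d$ with finite $p$-th moment, equipped with the Wasserstein distance $\mathcal W_p$. The set $\PP_{c,0}$ consists of those with compact support and $\int r\,\dd f=0$. For $f_0\in\PP_{c,0}$, the mean-field solution $f_t$ is the push-forward of $f_0$ along the characteristics
\begin{equation}\label{eq:char}
\dot r=v-\bar v,\qquad
\dot v=\int\big[\psi(|r-r'|)(v'-v)-\nabla\V(r-r')\big]\,\dd f_t(r',v'),
\end{equation}
where $\bar v=\int v\,\dd f_0$. Empirical measures $\frac1N\sum_i\delta_{(r_i,v_i)}$ of solutions of \eqref{eq:ode} are special cases. The set of equilibria is
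\[
\LL=\{g\otimes\delta_{\bar v}\in\PP_2\mid \nabla\V*g=0\ \ g\text{-almost everywhere}\}.
\]
The Hamiltonian $\mathcal H(f)=\frac12\int|v-\bar v|^2\,\dd f+\frac12\iint\V(r-r')\,\dd f\,\dd f$ satisfies
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\mathcal H(f_t)\le-(\inf\psi)\int|v-\bar v|^2\,\dd f_t .
\end{equation}
Under Assumption~\ref{ass}, solutions are global and unique, the velocities are uniformly bounded, and
\begin{equation}\label{eq:grad}
\int|v-\bar v|^2\,\dd f_t\to0,\qquad
\int\Big|\int\nabla\V(r-r')\,\dd f_t(r',v')\Big|^2\dd f_t(r,v)\to0 .
\end{equation}
These facts are \cite[Section 2, Lemma 3.3 and Theorem 1.3]{DHJT}.

Finally, $\|\cdot\|_{C^m}$ is the largest supremum norm of the derivatives of order at most $m$, measured in operator norm. The space $C_b^\infty$ consists of the functions for which all these norms are finite.

\section{New results on the mean-field level}\label{sec:mf}

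The construction for Theorem~\ref{thm:A} is a relay. Most of the mass rests at the origin, and symmetric pairs of atoms are placed alternately on the first two coordinate axes. The $k$-th pair falls towards the origin and pushes the much lighter pair $k+1$ outwards. Where this happens, the potential is homogeneous of degree zero, so the variance is handed over almost without loss.

Rescaling time and $\V$, we may assume $\psi\equiv1$. For $\bar v=0$, the characteristics \eqref{eq:char} give
\begin{equation}\label{eq:Lambda}
\Lambda:=\int|r+v|^2\,\dd f_t+\iint\V(r-r')\,\dd f_t\,\dd f_t,\qquad
\dot\Lambda=-\iint(r-r')\cdot\nabla\V(r-r')\,\dd f_t\,\dd f_t .
\end{equation}
In the notation of \cite{DHJT}, $\Lambda=2(P+\mathcal H)$.

\subsection{Atoms on two axes}

Fix $\eta\in(0,1/4)$. Let $w_1$ be smooth and even with $w_1(0)=0$, $w_1'>0$ on $(0,3)$, $w_1'=0$ on $[3,\infty)$, and $w_1'(s)=c_0s$ on $[0,1]$. Multiplying $w_1$ by a small constant, we make $\|w_1\|_{C^2}$, and hence $c_0$, as small as needed in terms of $\eta$ and $d$. Put
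\[
m_1=c_0/2,\qquad s_j=(2-1/j)\,m_1^{-1/2}\quad(j\ge1).
\]

\begin{definition}
An \emph{admissible system} consists of masses $m_j\ge0$, $j\ge1$, with $m_1$ as above, and a potential
\[
\V(x)=\sum_{i=1}^dw(x_i)+C(x_1,x_2),\qquad w,C\in C_b^\infty,
\]
with the following properties.
\begin{enumerate}
\item[(A1)] $w$ is even, $w(0)=0$, and $w'\ge w_1'$ on $\R_{\ge0}$.
\item[(A2)] $C\ge0$ is even in each variable, vanishes where $\min(|x_1|,|x_2|)\le1$, and satisfies $x_1\partial_1C+x_2\partial_2C\ge0$.
\item[(A3)] $\|\V\|_{C^2}<\eta$, $\ \sum_jm_j<c_0$, and $\sum_jm_js_j^2<1+\eta$.
\end{enumerate}
\end{definition}

Let $n_j$ be the first unit vector for odd $j$ and the second one for even $j$. The initial measure of an admissible system has mass $m_j/2$ at each of the points $\pm s_jn_j$ and the remaining mass at the origin, all at rest. By symmetry, the central atom stays at the origin and pair $j$ is located at $\pm q_j(t)n_j$. If $m_j=0$, we still follow pair $j$ as a test particle. With $Q_j=q_j+\dot q_j$, the equations read $\dot q_j=Q_j-q_j$ and
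\begin{equation}\label{eq:Q}
\dot Q_j=-\Big(1-\sum_{i\equiv j}m_i\Big)w'(q_j)
-\sum_{i\equiv j}\frac{m_i}2\big(w'(q_j-q_i)+w'(q_j+q_i)\big)
-\sum_{i\not\equiv j}m_i\,\partial_1C_j(q_j,q_i).
\end{equation}
Congruences are modulo $2$, and $C_j(s,s')$ stands for $C(s,s')$ if $j$ is odd and for $C(s',s)$ if $j$ is even. We often use that $q_j$ is an average:
\begin{equation}\label{eq:avg}
q_j(t)=e^{-(t-T)}q_j(T)+\int_T^te^{-(t-s)}Q_j(s)\,\dd s\qquad(t\ge T).
\end{equation}
By Gronwall's inequality, the solution depends continuously on $\V$ in the $C^2$-norm and on $(m_j)\in\ell^1$, uniformly in $j$ and on bounded time intervals.

\begin{lemma}\label{lem:basic}
For an admissible system, $\Lambda$ is non-increasing, $\Lambda\le1+2\eta$, and the following hold.
\begin{enumerate}
\item[(a)] $0<q_j<q_{j+2}$, $\ 0<Q_j<Q_{j+2}$, and $|Q_j-q_j|\le\eta$.
\item[(b)] If $m_j>0$, then $q_j,Q_j\le2m_j^{-1/2}$.
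\item[(c)] If $q_j\le1$, then $\dot Q_j\le-c_0q_j/2$. In particular, once $q_j<1$ and $Q_j<1$, this remains so.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\V\ge0$ and $\nabla\V\cdot x\ge0$. Hence \eqref{eq:Lambda} and (A3) give the claims on $\Lambda$, and (b) follows from $m_jQ_j^2\le\Lambda$ and \eqref{eq:avg}.

The force field is bounded by $\eta$, so $|\dot q_j|\le\eta$. It is also $\eta$-Lipschitz and vanishes at the origin. Thus $z=q_j$ and $z=q_{j+2}-q_j$ solve equations $\ddot z+\dot z=c(t)z$ with $|c|\le1/4$. For $Z=\dot z+z/2$ we obtain
\[
\dot z=Z-z/2,\qquad \dot Z=(c+1/4)z-Z/2 .
\]
The off-diagonal coefficients are nonnegative, so $z$ and $Z$ stay positive. So does $z+\dot z=Z+z/2$, which proves (a).

If $q_j\le1$, the last sum in \eqref{eq:Q} vanishes. Since $w'$ is odd and $\eta$-Lipschitz, we get $\dot Q_j\le-(1-c_0)c_0q_j+c_0\eta q_j\le-c_0q_j/2$. The rest of (c) follows from \eqref{eq:avg}.
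\end{proof}

\subsection{Handing over the variance}

For given $k$, we write $C$ as a function of $(x,y)$, where $x$ is the coordinate along $n_k$ and $y$ the coordinate along $n_{k+1}$. The next definition describes a time at which pair $k$ carries the variance and the following pairs are out of its reach.

\begin{definition}
An admissible system is \emph{at stage $k$} if $m_j=0$ for $j>k$ and there are $\ell\ge k+2$, $\ell'\ge\ell+1$, $D>0$ and $T\ge0$ such that:
\begin{enumerate}
\item[(S1)] $w'>0$ on $(0,\ell)$ and $w'=0$ on $[\ell,\infty)$.
\item[(S2)] $C$ is constant on $\{x\ge\ell,\ y\ge\ell'\}$. Moreover, $\partial_xC=0$ for $x\ge D$ and $\partial_yC=0$ for $y\ge D$.
\item[(S3)] Both $p=q(T)$ and $p=Q(T)$ satisfy $p_j<1$ for $j<k$, and
\begin{gather}
\min\{p_k,\ p_{k+1},\ p_{k+2}-p_k,\ p_{k+4}-p_{k+2}\}>\ell'+1,\qquad p_{k+3}-p_{k+1}>\ell,\label{eq:gaps}\\
m_k\big(p_k^2-(\ell+1)^2\big)>1-\eta.\label{eq:load}
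\end{gather}
\end{enumerate}
\end{definition}

For small $c_0$, the system with $w=w_1$, $C=0$ and $m_j=0$ for $j>1$ is at stage $1$, with $\ell=3$, $\ell'=4$ and $T=0$.

\begin{lemma}\label{lem:stage}
If a system is at stage $k$, then $\Lambda(t)>1-\eta$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For $t\ge T$ we have $q_j<1$ for $j<k$, by Lemma~\ref{lem:basic}(c). As long as $q_k>\ell+1$, equation \eqref{eq:Q} therefore gives $\dot Q_k=0$. By \eqref{eq:avg} this continues forever. Thus $\Lambda(t)\ge m_kQ_k(T)^2>1-\eta$ for $t\ge T$, and by monotonicity for all $t$.
\end{proof}

\begin{proposition}\label{prop:step}
A system at stage $k$ can be changed into a system at stage $k+1$ by choosing an arbitrarily small $m_{k+1}>0$ and modifying $w$ and $C$ arbitrarily little in $C^{k+2}$. The modification does not decrease $w'$ on $\R_{\ge0}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the new potential.} For the given system, put $\bar p_j=Q_j(T)$ and $\ell''=\bar p_k+1$. Choose $\eta'\in(0,\eta)$ such that \eqref{eq:load} holds with $\eta'$ in place of $\eta$. By Lemma~\ref{lem:basic}(a) there is $\kappa\in(0,1)$ such that both $p=q(T)$ and $p=Q(T)$ satisfy
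\begin{gather}
p_{k+3}-p_{k+1}>\kappa p_{k+1},\qquad p_{k+5}-p_{k+3}>\kappa p_{k+1},\qquad p_{k+1}>\kappa p_{k+5},\label{eq:kappa}\\
|p_j-\bar p_j|<1/2\qquad(j=k,k+2,k+4).\label{eq:near}
\end{gather}
All these constants are now fixed. For small $\mu>0$, let $B=3/(\kappa\sqrt\mu)$ and $c=(2B)^{-2}$. Take smooth even cutoff functions $\chi,\alpha,\beta$, monotone on $\R_{\ge0}$, with
\[
\begin{array}{ll}
\chi=0\text{ on }[0,1],&\chi=1\text{ on }[2,\infty),\\
\alpha=1\text{ on }[0,\bar p_k+\tfrac12],\quad&\alpha=0\text{ on }[\ell'',\infty),\\
\beta=1\text{ on }[0,B],&\beta=0\text{ on }[2B,\infty).
\end{array}
\]
Define
\[
K(x,y)=\chi(x)\chi(y)\Big(1-c\,\alpha(x)\beta(y)\frac{y^2}{x^2}\Big).
\]
For $|x|\ge1$, each of the three factors lies in $[0,1]$ and is non-decreasing both along rays from the origin and in $|x|$. Hence $K\in C_b^\infty$ satisfies (A2), $K\le1$, and $\partial_xK\ge0$ for $x\ge0$. Furthermore, $K=1$ on $\{x\ge\ell'',\,y\ge2\}$, $\partial_xK=0$ for $x\ge\ell''$, and $\partial_yK=0$ for $y\ge2B$.

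Set $m_{k+1}=\mu$ and replace $C$ by $C+\eps K$. We choose first $\mu$ and then $\eps\in(0,1/2)$ sufficiently small. The new system is admissible. By continuous dependence, its solution, again denoted by $(q,Q)$, satisfies (S3) with $\eta'$, \eqref{eq:kappa} and \eqref{eq:near} at time $T$. In particular $q_j,Q_j<1$ for all $j<k$ and $t\ge T$. Below, $C$ still denotes the old function.

\emph{Step 2: the dynamics after time $T$.} Let $[T,T^*)$ be the maximal interval on which
\begin{gather}
q_k<\bar p_k+\tfrac12,\qquad |q_j-\bar p_j|<\tfrac12\quad(j=k+2,k+4),\label{eq:b1}\\
q_{k+1}>\ell'+1,\qquad q_{k+3}-q_{k+1}>\ell,\qquad q_{k+5}<B,\label{eq:b2}\\
q_k>\ell\quad\text{or}\quad q_{k+1}>D.\label{eq:b3}
\end{gather}
On this interval, all terms involving $w$ in \eqref{eq:Q} vanish for $j=k+1,\dots,k+5$. For $j=k+2,k+4$, the point $(q_j,q_{k+1})$ lies in a region where $C$ and $K$ are constant. For $j=k+1,k+3,k+5$, conditions (S2) and \eqref{eq:b3} give $\partial_yC(q_k,q_j)=0$. Therefore
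\begin{equation}\label{eq:lin}
\dot Q_{k+2}=\dot Q_{k+4}=0,\qquad \dot Q_j=\lambda(t)q_j\quad(j=k+1,k+3,k+5),
\end{equation}
where $\lambda=2\eps c\,m_k\chi(q_k)/q_k^2\ge0$. Since $\partial_yC(q_k,q_{k+1})=0$, property (A2) yields $\partial_xC(q_k,q_{k+1})\ge0$. Hence
\begin{equation}\label{eq:donor}
\dot Q_k\le-\tfrac12w'(q_k)-\eps\mu\,\partial_xK(q_k,q_{k+1})\le0 .
\end{equation}
Here we used that no atom of positive mass lies beyond pair $k$ on its axis. If $q_k\ge\ell+1$, then $\dot Q_k=-\eps\mu\,\partial_xK(q_k,q_{k+1})$.

\emph{Step 3: the transfer.} As long as $q_k\ge\ell+1$, we have $K=1-cy^2/x^2$ near $(q_k,q_{k+1})$. Using $\dot q=Q-q$, we find
\[
\frac{\dd}{\dd t}\Big(m_kQ_k^2+\mu Q_{k+1}^2+2\eps\mu m_kK(q_k,q_{k+1})\Big)
=-2\eps\mu m_k\,(x\partial_xK+y\partial_yK)(q_k,q_{k+1})=0 .
\]
Suppose that $q_k$ first reaches $\ell+1$ at a time $T_1\in(T,T^*)$. Then $\dot q_k(T_1)\le0$, so $0<Q_k(T_1)\le\ell+1$. The conservation law gives $\mu Q_{k+1}(T_1)^2\ge1-\eta'-\mu$. Since $Q_{k+1}$ is non-decreasing, Lemma~\ref{lem:basic}(a) implies
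\begin{equation}\label{eq:far}
q_{k+1},\,Q_{k+1}\ge\Big(\frac{1-\eta'-\mu}{\mu}\Big)^{1/2}-1\qquad\text{on }[T_1,T^*).
\end{equation}

\emph{Step 4: $T^*=\infty$.} By \eqref{eq:lin} and \eqref{eq:donor}, $Q_k$ is non-increasing, $Q_{k+2}$ and $Q_{k+4}$ are constant, and $Q_{k+1}$ and $Q_{k+3}-Q_{k+1}$ are non-decreasing. By \eqref{eq:avg}, neither \eqref{eq:b1} nor the first two inequalities of \eqref{eq:b2} can fail at a finite $T^*$.

The three pairs $k+1,k+3,k+5$ solve the same linear system $\dot z=Z-z$, $\dot Z=\lambda z$, which preserves positivity. Hence \eqref{eq:kappa} persists for $q(t)$ and $Q(t)$. With Lemma~\ref{lem:basic}(b), this gives $q_{k+5}\le2/(\kappa\sqrt\mu)<B$. Finally, for small $\mu$ the right-hand side of \eqref{eq:far} exceeds $D$, so \eqref{eq:b3} cannot fail either.

\emph{Step 5: the next stage.} The function $Q_k$ decreases to a limit $x_\infty\ge0$, and $q_k\to x_\infty$. Suppose $x_\infty>0$. If $x_\infty<\ell$, then $w'(x_\infty)>0$. If $x_\infty\ge\ell$, then eventually $\partial_xK=2cq_{k+1}^2/q_k^3$. In both cases \eqref{eq:donor} eventually bounds $\dot Q_k$ by a negative constant, which is impossible. Thus $x_\infty=0$, the time $T_1$ exists, and there is $T'>T_1$ with $q_k(T'),Q_k(T')<1$.

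Let $p=q(T')$ or $p=Q(T')$. Since \eqref{eq:near} persists for $j=k+2,k+4$, we obtain from \eqref{eq:gaps} for $\bar p$ that
\[
p_{k+2}>\bar p_k+\ell'+\tfrac12>\ell''+1,\qquad p_{k+4}-p_{k+2}>\ell'.
\]
The constants $\kappa,\eta',\ell',\ell''$ do not depend on $\mu$. So for small $\mu$, \eqref{eq:kappa} and \eqref{eq:far} give
\[
\min\{p_{k+1},\,p_{k+3}-p_{k+1},\,p_{k+5}-p_{k+3}\}>\ell''+1,\qquad
\mu\big(p_{k+1}^2-(\ell'+1)^2\big)>1-\eta .
\]
This is (S3) for $k+1$, with $(\ell',\ell'',T')$ in place of $(\ell,\ell',T)$. Note that $\ell''\ge\ell'+1$. By Step 1, $C+\eps K$ satisfies the corresponding condition (S2), with the axes interchanged and a larger $D$.

To obtain (S1), we add to $w$ a small positive multiple of a smooth even function that vanishes at $0$ and whose derivative is positive on $(0,\ell')$ and zero on $[\ell',\infty)$. By continuous dependence, (A3) and the finitely many strict inequalities at time $T'$ survive.
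\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Apply Proposition~\ref{prop:step} for $k=1,2,\dots$, changing $w$ and $C$ by at most $2^{-k}$ in $C^{k+2}$. The potentials converge in $C_b^\infty$ and the masses converge in $\ell^1$. In the limit $w'>0$ on $(0,\infty)$, so
\[
\nabla\V(x)\cdot x\ge\sum_ix_iw'(x_i)>0\qquad(x\ne0).
\]
The limiting initial measure has compact support, because $s_j\le2m_1^{-1/2}$. Lemmas~\ref{lem:basic} and~\ref{lem:stage} and continuous dependence show that its solution satisfies $1-\eta\le\Lambda(t)\le1+2\eta$ for every $t$. Since $0\le\V\le\eta$ and $|v|\le\eta$, this gives \eqref{eq:var} when $\eta$ is small in terms of $\delta$.

If $g\otimes\delta_{\bar v}\in\LL$, then
\[
0=2\int r\cdot(\nabla\V*g)\,\dd g=\iint(r-r')\cdot\nabla\V(r-r')\,\dd g\,\dd g,
\]
so $g$ is a Dirac measure. As $f_t$ is centered, (i) follows from Theorem~\ref{thm:old} and \eqref{eq:var}. In the same way, $f_t^N\to\delta_{(0,\bar v)}$ in $\PP_1$. Every particle has mass $1/N$, so this convergence also holds in $\PP_2$, and (ii) follows. The potential is not radial, by Proposition~\ref{prop:A}.
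\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Let $\psi\equiv\gamma$ and, without loss of generality, $\bar v=0$. Choose a smooth $\varphi$ with $\varphi=0$ on $[0,1]$, $0\le\varphi''\le1$, and $\varphi''=1$ on $[2,\infty)$. The function $\varphi_L(x)=L^2\varphi(|x|/L)$ is convex and satisfies $D^2\varphi_L\le\mathbf 1_{\{|x|\ge L\}}I$. Since $\nabla\V(x)$ is a nonnegative multiple of $x$, convexity gives
\[
\big(\nabla\varphi_L(r)-\nabla\varphi_L(r')\big)\cdot\nabla\V(r-r')\ge0 .
\]
Hence $J(t)=\int\varphi_L(r)\,\dd f_t$ satisfies $\ddot J+\gamma\dot J\le\int_{|r|\ge L}|v|^2\,\dd f_t$. For large $L$ we have $J(0)=\dot J(0)=0$, and thus
\[
\gamma\sup_{t\ge0}J(t)\le\int_0^\infty\!\!\int_{|r|\ge L}|v|^2\,\dd f_t\,\dd t .
\]
By \eqref{eq:energy} and dominated convergence, the right-hand side tends to zero as $L\to\infty$. We have $\varphi_L(x)\ge|x|^2/8$ for $|x|\ge4L$, and the velocities are bounded. So the second moments are uniformly integrable, and $(f_t)_{t\ge0}$ is relatively compact in $\PP_2$. By \eqref{eq:grad}, all its limit points as $t\to\infty$ lie in $\LL$.
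\end{proof}

\section{New results on the particle level}\label{sec:part}

For Theorem~\ref{thm:B}, we first prescribe the motion and then compute the forces that produce it. These forces come from a pair potential if the distances along which they act are strictly monotone in time and have disjoint ranges. Swimming, on the other hand, requires an almost periodic change of shape. A flexible framework reconciles the two requirements.

It suffices to work in a plane. After rescaling space, we may assume $r_0=200$.

\subsection{The framework}

We join two copies of Dixon's first mechanism \cite{Di}, indexed by $\sigma\in\{+,-\}$, and perturb them slightly. For small $\tau=(\tau_+,\tau_-)\in\R^2$ and small $h\ge0$, put $\lambda_{\sigma i}=\sqrt{i^2-\tau_\sigma}$ and
\begin{align*}
A_{\sigma i}&=\big(\sigma(\lambda_{\sigma2}-\lambda_{\sigma i}),\,0\big),&&i=2,3,4,\\
B_{\sigma j}^\pm&=\Big(\sigma(\lambda_{\sigma2}+jh^2),\,\pm\sqrt{y_{\sigma j}^2+\tau_\sigma+h}\Big),&&j=0,1,
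\end{align*}
where $(y_{+0},y_{+1},y_{-0},y_{-1})=(10,30,50,70)$. The two halves share the point $A_{+2}=A_{-2}$, so there are $13$ points. After a horizontal translation that moves their mean to the origin, we denote them by $P_n=(\xi_n,\zeta_n)$, $n=1,\dots,13$.

The segments $A_{\sigma i}B_{\sigma j}^\pm$ are called \emph{bars}. They form $12$ mirror pairs $e=(\sigma,i,j)$, whose lengths $L_e$ satisfy
\begin{equation}\label{eq:len}
L_e^2=i^2+y_{\sigma j}^2+h+j\,(2h^2\lambda_{\sigma i}+h^4).
\end{equation}
For $h=0$, the length equals $L_e^*=(i^2+y_{\sigma j}^2)^{1/2}$ for every $\tau$.

The twelve numbers $L_e^*\in(y_{\sigma j},y_{\sigma j}+1)$ are distinct. At $\tau=0$, $h=0$, a distance between points not joined by a bar is at most $4$, or equals $(i^2+y_{\sigma j}^2)^{1/2}$ with $i\in\{0,1\}$, or lies in $[20l,20l+1)$ for an integer $l\ge1$. We restrict $(\tau,h)$ to so small a neighborhood of zero that these distances stay away from all $L_e^*$, the points remain distinct, and their diameter is below $r_0$.

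A family of vectors attached to the $13$ points is called \emph{symmetric} if it is invariant under reflection in the horizontal axis. The following lemma is a symmetric version of a rigidity property of bipartite frameworks \cite{BR}.

\begin{lemma}\label{lem:rigid}
Let $h>0$. For every symmetric family $(\Phi_n)$ with $\sum_n\Phi_n=0$, there are unique tensions $T_e\in\R$ such that
\[
\Phi_n=-\frac1N\sum_{P_nP_{n'}\text{ a bar}}T_{e(n,n')}\frac{P_n-P_{n'}}{|P_n-P_{n'}|},\qquad n=1,\dots,13,
\]
where $e(n,n')$ is the mirror pair containing the bar. The tensions are linear in $(\Phi_n)$, with coefficients that are smooth in $(\tau,h)$.
\end{lemma}

\begin{proof}
The symmetric families form a space of dimension $5+8=13$. Those with zero sum form the orthogonal complement of the horizontal translations, which has dimension $12$. By duality, it suffices to show that a symmetric family of velocities which preserves all bar lengths to first order is a horizontal translation.

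Consider the half $\sigma=+$ and drop this index. Let $A_i$ have velocity $(\alpha_i,0)$, and let $B_j^+$ have height $z_j>0$ and velocity $(\beta_j,\gamma_j)$. Subtracting a translation, we assume $\beta_0=0$. The bar conditions are
\[
(\lambda_i+jh^2)(\beta_j-\alpha_i)+z_j\gamma_j=0 .
\]
For $j=0$ they give $\alpha_i=z_0\gamma_0/\lambda_i$. For $j=1$ they then say that the polynomial
\[
(\lambda+h^2)(\beta_1\lambda-z_0\gamma_0)+z_1\gamma_1\lambda,
\]
of degree at most two, has the three distinct roots $\lambda_2,\lambda_3,\lambda_4$. As $h>0$, it follows that $\beta_1=\gamma_0=\gamma_1=0$ and $\alpha_i=0$. So this half translates. The same holds for the other half, and the two halves share a point.
\end{proof}

\subsection{The stroke}

The other $N-13$ particles are placed at one point of the horizontal axis, the \emph{anchor}. The center of the framework lies at distance $R$ to its right. We write
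\[
X_n=R+\xi_n,\qquad\varrho_n=(X_n^2+\zeta_n^2)^{1/2},\qquad a=\frac1{13}\sum_n\psi(\varrho_n)>0 .
\]
Fix $R_*$ such that for $R\ge R_*-4$ all $X_n$ exceed $r_0$ and all $\varrho_n$ lie in the half-line on which $\psi$ is strictly monotone.

In this subsection $h=0$, and the shape runs through the loop
\[
\tau(\theta)=\eps_0\,(1-\cos2\pi\theta,\ \pm\sin2\pi\theta).
\]
The radius $\eps_0$ is so small that the disk bounded by the loop lies in the neighborhood fixed above and $|\nabla_\tau\xi_n|\le1/(2\pi\eps_0)$ there. The alignment force on the anchor vanishes exactly when
\begin{equation}\label{eq:quasi}
\frac{\dd R}{\dd\theta}=F(\theta,R):=-\frac1{13a}\sum_n\psi(\varrho_n)\frac{\dd\xi_n}{\dd\theta}.
\end{equation}
The function $F$ is $1$-periodic in $\theta$, and $|F|\le1$. Let $\Pi$ be the period map of \eqref{eq:quasi}.

\begin{lemma}\label{lem:stroke}
For one choice of the sign in $\tau(\theta)$, we have $\Pi(R)>R$ for all $R\ge R_*$.
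\end{lemma}

\begin{proof}
On the space of $(R,\tau_+,\tau_-)$, consider the one-form $\omega=\frac1{13}\sum_n\psi(\varrho_n)\,\dd X_n$. Then $\omega(\partial_R)=a$, and \eqref{eq:quasi} says that the curve $(R(\theta),\tau(\theta))$ is tangent to $\ker\omega$. Let $E_\sigma\in\ker\omega$ be the vector field that differs from $\partial_{\tau_\sigma}$ by a multiple of $\partial_R$.

The four points $B_{\sigma j}^\pm$ have a common value $Y_\sigma$ of $X_n$ and satisfy $2\zeta_n\,\dd\zeta_n=\dd\tau_\sigma$. Therefore
\[
\dd\omega=\sum_\sigma g_\sigma\,\dd\tau_\sigma\wedge\dd Y_\sigma,\qquad
g_\sigma=\frac1{26}\sum\frac{\psi'(\varrho_n)}{\varrho_n},
\]
where the last sum runs over these four points.

Along $E_+$, all points of the half $\sigma=-$ move with the horizontal velocity $E_+Y_-$. The remaining points have a smaller horizontal velocity, since $\lambda_{+2}$ and $\lambda_{+2}-\lambda_{+i}$, $i=3,4$, have negative derivatives with respect to $\tau_+$. By $\omega(E_+)=0$, a mean of all these velocities with positive weights vanishes. Hence $E_+Y_->0$, and in the same way $E_-Y_+<0$. Consequently,
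\[
\dd\omega(E_+,E_-)=g_+\,E_-Y_+-g_-\,E_+Y_-
\]
does not change sign. It is nonzero whenever $\psi'(\varrho_n)\ne0$ for some point off the axis.

Fix $R_0\ge R_*$. For $s\in[0,1]$, let $\theta\mapsto\Gamma(s,\theta)=(R(s,\theta),s\tau(\theta))$, $\theta\in[0,1]$, be the curve tangent to $\ker\omega$ with $R(s,0)=R_0$. It satisfies $R\ge R_*-1$. Put $z=\omega(\partial_s\Gamma)$. Then $z(s,0)=0$ and
\[
\partial_\theta\Gamma=s(\tau_+'E_++\tau_-'E_-),\qquad
\partial_s\Gamma=\tau_+E_++\tau_-E_-+\frac za\,\partial_R .
\]
Since $\Gamma^*\omega=z\,\dd s$, we obtain
\[
\partial_\theta z=\dd\omega(\partial_\theta\Gamma,\partial_s\Gamma)
=\pm2\pi\eps_0^2\,s\,(1-\cos2\pi\theta)\,\dd\omega(E_+,E_-)+c(s,\theta)z
\]
with a continuous function $c$. Choose the sign that makes the first term nonnegative.

For $s>0$, this term does not vanish identically in $\theta$. Indeed, $\partial_\theta\Gamma(s,0)$ is a nonzero multiple of $E_-$, and $E_-Y_+\ne0$. So the distance from $B_{+0}^+$ to the anchor sweeps out an interval, on which $\psi'\not\equiv0$. It follows that $a\,\partial_sR(s,1)=z(s,1)>0$ for $s>0$. Thus $\Pi(R_0)=R(1,1)>R(0,1)=R_0$.
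\end{proof}

We fix this sign. There is a function $\eps\colon\R_{\ge0}\to(0,1]$, constant on each interval $[l,l+1)$, $l\in\N_0$, such that the solution of
\begin{equation}\label{eq:sub}
\underline R'=F(\theta,\underline R)-\eps(\theta),\qquad\underline R(0)=R_*,
\end{equation}
tends to infinity. To see this, choose the values of $\eps$ successively so small that
\[
\underline R(l+1)\ge\tfrac12\big(\underline R(l)+\Pi(\underline R(l))\big).
\]
The sequence $\underline R(l)$ increases, and a finite limit would contradict Lemma~\ref{lem:stroke}. Since $|\underline R'|\le2$, we get $\underline R\to\infty$ and $\underline R\ge R_*-2$. We set
\[
\Omega=\{(\theta,R)\mid\theta\ge0,\ \underline R(\theta)-1\le R\le R_*+4\theta+1\}.
\]

\subsection{Inertia and long-range attraction}

We now choose three small functions in turn: the perturbation $h$, the stroke frequency $\nu$, and the long-range force $u$. We use the following fact, which is obtained by summing bump functions with small positive coefficients.
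\begin{enumerate}
\item[($*$)] Given numbers $c_l>0$, there is a smooth positive function on $\R_{\ge0}$ whose derivatives of order $0,\dots,l+1$ are bounded by $c_l$ on $[l,l+1]$, for every $l\in\N_0$.
\end{enumerate}

\emph{The perturbation.} Let $h(\theta)=e^{-\theta}\int_\theta^\infty\varphi$, with $\varphi$ from ($*$). Then $0<h\le-h'$, and $|h'|$ can be made smaller than any prescribed positive bound on each $[l,l+1]$. From now on, the framework is evaluated at $(\tau(\theta),h(\theta))$. Thus $X_n$, $\varrho_n$, $a$ and
\[
b=-\frac1{13}\sum_n\psi(\varrho_n)\frac{\dd\xi_n}{\dd\theta}
\]
are functions of $(\theta,R)$, while $F$ keeps its meaning from \eqref{eq:quasi}. By \eqref{eq:len} and $h^2\le h|h'|$, we have $(L_e^2)'=h'\,(1+O(h))$. We fix $h$ so small that
\begin{equation}\label{eq:h}
L_e'<0,\qquad L_e(\theta)\to L_e^*,\qquad |b/a-F|\le\eps/4\ \text{ on }\Omega .
\end{equation}

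\emph{The frequency.} We consider smooth positive functions $\nu(\theta)$ that are bounded together with each derivative and satisfy, on $\Omega$,
\begin{equation}\label{eq:nu}
\begin{gathered}
8\nu\le a,\qquad|\nu'|\le\frac a{\theta+2},\qquad
\frac{4\nu}{a^2}\big(|\partial_\theta a|+4|\partial_Ra|\big)\le\frac\eps4,\\
|F(\theta,R+s)-F(\theta,R)|\le\frac\eps4\quad\text{for }|s|\le\frac{4\nu}a .
\end{gathered}
\end{equation}
Every function from ($*$) with sufficiently small $c_l$ has these properties. We postpone the final choice of $\nu$.

\emph{The long-range force.} Given $\nu$, let $u=\sum_{l\ge0}b_l\varphi_l$. Here $\varphi_l\ge0$ is smooth and positive exactly on $(r_0+l,r_0+l+2)$. Since $\underline R\to\infty$, each function $\varphi_l(\varrho_n)/\nu$ vanishes on $\Omega$ outside a compact set. We can therefore choose $b_l>0$ so small that $\|u\|_{L^1}+\|u\|_{C^m}\le\delta/2$ and
\begin{equation}\label{eq:u}
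\frac{u(\varrho_n)}\nu\le\frac{\eps a}4\ \text{ on }\Omega,\qquad
\text{every partial derivative of }\frac{u(\varrho_n)}\nu\text{ is bounded on }\Omega .
\end{equation}
For the last assertion of Theorem~\ref{thm:B}, we take $u=0$ instead.

Let $\dot\theta=\nu(\theta)$ with $\theta(0)=0$. As $\nu$ is positive and bounded, $\theta(t)$ is globally defined and tends to infinity. With $R=R(\theta)$ still to be determined, we prescribe the positions
\begin{equation}\label{eq:motion}
r_n=\Big(1-\frac{13}N\Big)(R,0)+P_n\quad(n\le13),\qquad r_n=-\frac{13}N(R,0)\quad(n>13).
\end{equation}
Their sum is zero. Suppose that $U'=u$ on $[r_0,\infty)$. For the particles at the anchor, the vertical component of \eqref{eq:ode} holds by symmetry. Since $\dot R=\nu R'$ and $\ddot R=\nu(\nu R')'$, the horizontal component reads
\begin{equation}\label{eq:R}
(\nu R')'=-aR'+\tilde b,\qquad
\tilde b=b-\frac1{13}\sum_n\frac{u(\varrho_n)}\nu\,\frac{X_n}{\varrho_n}.
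\end{equation}

\begin{lemma}\label{lem:escape}
The solution of \eqref{eq:R} with $R(0)=R_*$ and $R'(0)=0$ exists for all $\theta\ge0$. Its graph stays in $\Omega$, and $|R'|\le4$. In particular $R(\theta)\to\infty$.
\end{lemma}

\begin{proof}
While the graph is in $\Omega$, \eqref{eq:h} and \eqref{eq:u} give $|\tilde b/a-F|\le\eps/2$, and hence $|\tilde b|<2a$. We have $\nu R''=-(a+\nu')R'+\tilde b$ with $a+\nu'\ge a/2$. It follows that $|R'|\le4$ and $R\le R_*+4\theta$.

Put $Z=R+\nu R'/a$. Then $|Z-R|\le4\nu/a\le1/2$, and \eqref{eq:nu} yields
\[
Z'=\frac{\tilde b}a-\frac{\nu R'}{a^2}\big(\partial_\theta a+R'\partial_Ra\big)\ge F(\theta,Z)-\eps .
\]
Comparison with \eqref{eq:sub} gives $Z\ge\underline R$, so $R\ge\underline R-1/2$. Hence the graph never reaches the upper or lower boundary of $\Omega$.
\end{proof}

To obtain a smooth potential, we need growth bounds for all derivatives of $R$ that do not deteriorate when $\nu$ is made smaller. Let $G$ be a smooth function of $\theta$ that depends on the choice of $(\nu,u)$. We call $G$ \emph{tame} if for every $k\ge0$ there is a non-decreasing function $M_k\colon\R_{\ge0}\to[1,\infty)$, \emph{independent of $(\nu,u)$}, such that $G^{(k)}=O(M_k)$ as $\theta\to\infty$. The implied constant may depend on $(\nu,u)$. Sums, products and derivatives of tame functions are tame. So is $\nu$, and so is every smooth function that does not depend on $(\nu,u)$.

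\begin{lemma}\label{lem:tame}
The function $R$ is tame.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:escape} covers $k=0,1$. For $k\ge2$, we differentiate \eqref{eq:R} $k-1$ times and obtain
\[
\nu R^{(k+1)}+(a+k\nu')R^{(k)}=G_k .
\]
Here $G_k$ is a fixed polynomial in $R',\dots,R^{(k-1)}$, in derivatives of $\nu$, and in partial derivatives of $a$, $b$, $X_n/\varrho_n$ and $u(\varrho_n)/\nu$. The derivatives of $\nu$ and of $u(\varrho_n)/\nu$ are bounded. The set $\Omega$ and the functions $a$, $b$, $X_n/\varrho_n$ do not depend on $(\nu,u)$. By induction, $G_k/a=O(M_k)$ for some non-decreasing $M_k\ge1$ independent of $(\nu,u)$.

For $\theta\ge2k$ we have $a+k\nu'\ge a/2$ by \eqref{eq:nu}. Thus $|R^{(k)}|$ decreases whenever it exceeds $2|G_k|/a$, and
\[
|R^{(k)}(\theta)|\le\max\Big\{|R^{(k)}(2k)|,\ \sup_{[2k,\theta]}2|G_k|/a\Big\}=O(M_k(\theta)).\qedhere
\]
\end{proof}

\subsection{The potential}

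\begin{proof}[Proof of Theorem~\ref{thm:B}]
Along the motion \eqref{eq:motion}, let $\Phi_n$ be the force that particle $n$ still needs in order to satisfy \eqref{eq:ode}:
\[
\Phi_n=\ddot r_n-\frac1N\sum_j\psi(|r_j-r_n|)(\dot r_j-\dot r_n)
+\frac1N\sum_{j:\,r_j\ne r_n}u(|r_n-r_j|)\frac{r_n-r_j}{|r_n-r_j|}.
\]
By \eqref{eq:R}, $\Phi_n=0$ for $n>13$. The sum of all $\Phi_n$ vanishes, because $\sum_nr_n=0$ and the interactions cancel in pairs. The family $(\Phi_n)_{n\le13}$ is symmetric. Lemma~\ref{lem:rigid} therefore provides smooth tensions $T_e(\theta)$ that produce these forces. By \eqref{eq:h}, the formula
\[
u_e(L_e(\theta))=T_e(\theta)
\]
defines a smooth function $u_e$ on $(L_e^*,L_e(0)]$.

We have $\dot r_n=\nu r_n'$ and $\ddot r_n=\nu(\nu r_n')'$, and $u$ vanishes at all distances within the framework. Lemma~\ref{lem:tame}, \eqref{eq:u} and the chain rule thus show that $\Phi_n/\nu$ is tame. The coefficients in Lemma~\ref{lem:rigid} and the functions $1/L_e'$ depend only on $\tau(\theta)$ and $h(\theta)$, which were fixed before $\nu$. Hence $T_e/\nu$ is tame, and
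\[
u_e^{(k)}(L_e(\theta))=\Big(\frac1{L_e'}\frac{\dd}{\dd\theta}\Big)^kT_e
=O\Big(\widetilde M_k(\theta)\sum_{j=0}^k|\nu^{(j)}(\theta)|\Big)
\]
with non-decreasing functions $\widetilde M_k\ge1$ that do not depend on $(\nu,u)$.

We now choose $\nu$ by ($*$), with $c_l$ small enough for \eqref{eq:nu} and such that
\[
c_l\,\max_{k\le l}\widetilde M_k(l+1)\le\frac1{l+1}.
\]
Then we choose $u$ as above. With these choices, $u_e$ and all its derivatives tend to zero at $L_e^*$. So the extension of $u_e$ by zero to the left of $L_e^*$ is smooth.

Let $\chi_0$ be smooth, supported in $[-1,1]$ and equal to one near $0$. For small $\rho>0$, define $U$ by $U(0)=0$ and
\[
U'(s)=u(s)+\sum_e\chi_0\Big(\frac{s-L_e^*}\rho\Big)u_e(s).
\]
Since $u_e$ vanishes to infinite order at $L_e^*$, the sum tends to zero in $C^m$ and in $L^1$ as $\rho\to0$. We fix $\rho$ so small that $\|U\|_{C^m}\le\delta$ and that the intervals $[L_e^*-\rho,L_e^*+\rho]$ are disjoint, lie in $(0,r_0)$, and never contain the distance of two points of the framework that are not joined by a bar.

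For all large $\theta$ we have $U'(L_e(\theta))=T_e(\theta)$. Moreover, $U'$ vanishes at the other distances within the framework, and $U'=u$ at the distances to the anchor. Thus, after a shift of time, \eqref{eq:motion} solves \eqref{eq:ode} with $\bar v=0$ for all $t\ge0$. By Lemma~\ref{lem:escape}, $\sum_n|r_n(t)|^2\to\infty$.
\end{proof}

It remains to prove Proposition~\ref{prop:B}. For $d=1$ we use the first-order reduction of the Cucker--Smale model from \cite{HKPZ}. The idea of maximizing over cluster decompositions is borrowed from $N$-body scattering theory \cite{Gr}.

\begin{proof}[Proof of Proposition~\ref{prop:B}]
We may assume $\bar v=0$. The potential is bounded below, so \eqref{eq:energy} gives $|v_i|\le M$ for some $M$. In both cases we find scalar variables $y_i$ and a constant $L$ such that
\begin{equation}\label{eq:red}
\sum_iy_i=0,\qquad\dot y_i=\frac1N\sum_jk_{ij},\qquad k_{ij}=-k_{ji},\qquad
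k_{ij}\le0\ \text{ if }y_i-y_j\ge L .
\end{equation}
If $\psi=\gamma$ on $[r_1,\infty)$, fix a unit vector $n$ and take $L=\gamma\max(r_0,r_1)+2M$,
\[
y_i=n\cdot(v_i+\gamma r_i),\qquad
k_{ij}=n\cdot\big[(\psi(|r_i-r_j|)-\gamma)(v_j-v_i)-\nabla\V(r_i-r_j)\big].
\]
If $d=1$, take $L=\|\psi\|_\infty r_0+2M$,
\[
y_i=v_i+\frac1N\sum_j\int_0^{r_i-r_j}\psi(|s|)\,\dd s,\qquad k_{ij}=-\V'(r_i-r_j).
\]
In this case $y_i-y_j=v_i-v_j+c_{ij}(r_i-r_j)$ with $\inf\psi\le c_{ij}\le\|\psi\|_\infty$. In both cases \eqref{eq:red} holds, and it suffices to bound the $y_i$.

Consider
\[
G(t)=\max_{S\subseteq\{1,\dots,N\}}\Big(\sum_{i\in S}y_i(t)-\frac L2|S|(N-|S|)\Big).
\]
Let $S$ be a maximizer, $i\in S$ and $j\notin S$. Comparing $S$ with $S\setminus\{i\}$ and with $S\cup\{j\}$ gives
\[
y_i\ge\tfrac L2(N-2|S|+1),\qquad y_j\le\tfrac L2(N-2|S|-1).
\]
Thus $y_i-y_j\ge L$, and $\sum_{i\in S}\dot y_i=\frac1N\sum_{i\in S,\,j\notin S}k_{ij}\le0$. This holds for every maximizer, so $G$ is non-increasing. Hence $y_i\le G(0)+LN/2$ for all $i$, and $\sum_iy_i=0$ gives a lower bound.
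\end{proof}

\section{Conclusion and outlook}

In dimension $d\ge2$, Theorem~\ref{thm:old} extends neither to $p=2$ nor to all radial potentials with long-range attraction. Both examples use specially designed potentials and symmetric initial data, and we make no claim about generic data. The potential in Theorem~\ref{thm:B} depends on $\psi$ and $N$ and is not analytic, so the theorem says nothing about the Morse potential. The simulations in \cite{DHJT} use finitely many particles and constant $\psi$, and their trajectories are bounded by Proposition~\ref{prop:B}.

We leave two questions open. Does Proposition~\ref{prop:A} hold for non-constant $\psi$? And can a finite cluster escape when $\psi$ is uniformly positive and $U$ is real-analytic and attractive at long range?

\end{document}
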